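# On Wandering Between Nash Equilibria in Multiagent Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the networks and numbers of actions for which the time average of regularized learning can fail to converge in a zero-sum polymatrix game with a fully mixed equilibrium. The answer is the same for every regularizer. It depends only on the dimension $K$ of the combined strategy space and on a matching number $\nu$. On a connected network, failure occurs in an open set of such games exactly when $4\le 2\nu<K$. From suitable initial conditions, the average probability of one action then swings forever between almost 0 and almost 1, although the average profile approaches the set of equilibria.

## 1 Introduction

Bailey [3] observes that a zero-sum polymatrix game can lack a unique equilibrium for a reason that no perturbation removes: a skew-symmetric matrix of odd order is singular. He then shows that learning restores a unique prediction. When strategies are unconstrained, the time average of gradient descent converges to the equilibrium nearest the starting point. In this paper, we ask how far this repair extends. *When agents play mixed strategies, on which networks, and with how many actions, does learning still single out an equilibrium?*

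In zero-sum games, time averages of regularized learning are known to approach the *set* of equilibria, and therefore to converge when the equilibrium is unique [6, 8, 11]. Xue and Bailey [15] treat a broad family of linear update rules in unconstrained games and leave mixed strategies open. Divergent time averages are classical for heteroclinic attractors outside the zero-sum setting [4]. Alishah, Duarte and Peixe [1] exhibit chaos in a five-dimensional Hamiltonian replicator system, but chaos is compatible with convergent averages.

The closest negative result is due to Moon [9]. He shows that two-agent fictitious play, started outside an agent's equilibrium set, cannot converge to a point if that set has positive measure and avoids the boundary. These hypotheses force the payoff matrix to have a constant column.

### 1.1 Our Contributions

We answer the question for continuous-time follow-the-regularized-leader, on every network and with arbitrary numbers of actions (Theorem 2). Join two non-reference actions when their owners interact, and let $\nu$ be the matching number of the resulting graph. On a connected network there are three cases.

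| Condition | Games with a divergent time average |
|---|---|
| $\nu=1$ or $K\le4$ | none |
| $2\nu=K\ge6$ | exist, but lie in a closed set of measure zero |
| $4\le2\nu<K$ | contain a nonempty open set |

Thus, apart from rank two, learning fails robustly in exactly the formats where non-uniqueness is forced. When all agents interact and each has two actions, this happens if and only if their number is odd and at least five. With two agents it first happens in $3\times4$ games. The result covers replicator dynamics and also the Euclidean regularizer, so the convergence theorem of [3] does not survive the restriction to probability vectors.

Two qualifications apply. Openness is relative to the games with a fully mixed equilibrium, the counterpart of the existence assumption in [3, Theorem 6]. Also, the divergent initial conditions necessarily have measure zero (Proposition 2).

Our main tool is a construction that works on any connected matching (Theorem 1). It draws on several older ideas: piecewise linear models of zero-sum learning [1, 10], prescribed orbits of strongly kicked oscillators [2], Ważewski's exit argument [14], and the use of ever longer stays to destroy an average [12]. The additional difficulty here is that a perturbation of the game couples all degrees of freedom, so all of them must be controlled for all time.

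## 2 Notation

The $n\ge2$ agents are the vertices of a connected graph $\Gamma$. Connectedness costs nothing, since different components learn independently. Agent $i$ has $k_i+1\ge2$ actions, one of which is a *reference action*. Her strategy lists the probabilities of the others:
$$x_i\in\mathcal X_i=\{x\in\mathbb R^{k_i}_{\ge0}:\mathbf 1^\intercal x\le1\}.$$
We call the $K=\sum_i k_i$ non-reference actions *coordinates*. The *coordinate graph* $\hat\Gamma$ joins two coordinates when their owners are adjacent in $\Gamma$. It is connected, and $\nu$ denotes the size of its largest matching.

Up to terms she cannot influence, agent $i$ receives $x_i^\intercal(-b_i+\sum_jA^{(ij)}x_j)$. As in [3], we consolidate the blocks into a $K\times K$ matrix $A$. In a zero-sum game on $\Gamma$, we have $A=-A^\intercal$, and $A_{ac}=0$ unless $ac$ is an edge of $\hat\Gamma$. Every profile with $Ax=b$ is a Nash equilibrium, and every fully mixed equilibrium satisfies this equation.

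Throughout, a *game* is a pair $(A,x^*)$ with $x^*$ fully mixed, and $b=Ax^*$. The terms "open" and "measure zero" refer to the space of these pairs. Every pair is realized by ordinary zero-sum matrix games on the edges of $\Gamma$: let $j$ pay $i$ the amount $(x_i-x_i^*)^\intercal A^{(ij)}(x_j-x_j^*)$.

A *regularizer* is a continuous, strongly convex function $h_i:\mathcal X_i\to\mathbb R$. Different agents may use different regularizers. Agents keep a vector $y\in\mathbb R^K$ of *scores* and follow
$$\dot y=A(x-x^*),\qquad x_i=\arg\max_{x'\in\mathcal X_i}\{y_i^\intercal x'-h_i(x')\}.\tag{FTRL}$$
Reference actions have score 0. We have $x_i=\nabla h_i^*(y_i)$, where $h_i^*$ is the convex conjugate, and this map is Lipschitz. The entropy gives replicator dynamics.

The time average is $\bar x(t)=\frac1t\int_0^tx(\tau)\,d\tau$. For $0<\varepsilon<1/2$, a trajectory is *$\varepsilon$-wandering* if some coordinate $a$ satisfies
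$$\liminf_{t\to\infty}\bar x_a(t)<\varepsilon\qquad\text{and}\qquad\limsup_{t\to\infty}\bar x_a(t)>1-\varepsilon.$$

We use two standard facts.

**Lemma 1 (Invariant energy, cf. [8]).** *The convex function $H(y)=\sum_ih_i^*(y_i)-y^\intercal x^*$ is coercive and constant along trajectories. Moreover, $A\bar x(t)\to b$.*

*Proof.* We have $\dot H=(x-x^*)^\intercal A(x-x^*)=0$. Since $x^*$ is interior, $H(y)\ge\delta|y|-\sum_i\max h_i$ for some $\delta>0$. Hence $y$ is bounded, and $A\bar x(t)-b=(y(t)-y(0))/t\to0$. ∎

**Lemma 2.** *Let $D=\max_i(\max h_i-\min h_i)$. An action whose score trails that of another action of the same agent by $g>0$ has probability at most $D/g$.*

*Proof.* Compare $x_i$ with a pure strategy of highest score in the maximization defining $x_i$. The expected score deficit under $x_i$ is then at most $D$. ∎

## 3 A Roadmap for Constructing Wandering Trajectories

In this section, we reduce the existence of wandering trajectories to a condition on $\hat\Gamma$. A *frame* consists of $L\ge2$ disjoint edges whose endpoints induce a connected subgraph, together with one further coordinate $o$ adjacent to one of these endpoints.

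**Theorem 1.** *Suppose $\hat\Gamma$ contains a frame with $L$ edges. For any regularizers and any $0<\varepsilon<1/2$, there is an open set $\mathcal U$ of games such that*

1. *some game in $\mathcal U$ has $\operatorname{rank}A\le2L$, and*
2. *every game in $\mathcal U$ with $\operatorname{rank}A\le2L$ has an $\varepsilon$-wandering trajectory.*

Each edge of the frame will be an oscillator, and the oscillators form a rooted tree. Once per cycle, each gives a small kick to its children. A child that is ahead of a prescribed schedule is pushed further ahead, and one that is behind is pushed further behind. This instability implies that, from some initial condition, all oscillators keep their schedules forever. We choose a schedule under which one amplitude is alternately small and large, and the action $o$ is played only when it is large.

### 3.1 A Single Oscillator

For $0<\alpha\le1/20$ and $\omega>0$, consider the planar vector field and energy
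$$V(u,v)=\omega\Big(\frac{\mathbf 1[v>0]}{\alpha}-1,\ \ 1-\frac{\mathbf 1[u>0]}{\alpha}\Big),\qquad E(u,v)=\frac{(u^++v^+)/\alpha-u-v}{(1-\alpha)^2}.$$
Each positive level set of $E$ is a quadrilateral, which the flow traverses clockwise in time $E/\omega$. Starting from the negative $v$-axis, its sides take the fractions $(1-\alpha)^2$, $\alpha(1-\alpha)$, $\alpha^2$ and $\alpha(1-\alpha)$ of the period.

The *phase* $\theta$ of a point is the fraction of the period elapsed since the negative $v$-axis. Along a path, we lift $\theta$ continuously to $\mathbb R$. On the first side,
$$u=-E\theta,\qquad v=-E\big((1-\alpha)^2-\theta\big)\qquad\text{for }0\le\theta\le(1-\alpha)^2.\tag{First Side}$$
Each of $u,v$ is positive on an arc of phases of length $\alpha$ inside $(1-2\alpha,1)$. For $u$ this arc is $(1-\alpha,1)$.

**Lemma 3.** *Let $w(t)$ be an absolutely continuous path with $1/2\le E(w)\le2R$ and $\dot w=V(w)+g$. Then $|\dot E|+|\dot\theta-\omega/E|\le C|g|$ almost everywhere, where $C$ depends only on $\alpha$ and $R$.*

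*Proof.* On this annulus, $E$ and $\theta$ are locally Lipschitz, with a constant depending only on $\alpha$ and $R$. Off the axes they are smooth, and their derivatives along $V$ are $0$ and $\omega/E$. This gives the bound there.

At almost every time spent on an axis, one component of $\dot w$ vanishes. Both components of $V$ have absolute value between $\omega$ and $\omega/\alpha$. Hence $|g|\ge\omega$ at these times, and the bound holds again. ∎

### 3.2 The Games

We call the edges of the frame *pairs* and their endpoints *active*. The remaining coordinates other than $o$ are *idle*. Let $d$ be an active neighbor of $o$, and let $\bar d$ be the other member of its pair.

Two pairs are adjacent if an edge of $\hat\Gamma$ joins them. Choose a spanning tree on the pairs, rooted at a pair not containing $d$. Number the pairs $0,\dots,L-1$ in depth-first preorder, and let $s\ge1$ be the number of $\{d,\bar d\}$.

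We write pair $r$ as $\{u_r,v_r\}$ and its parent as $p=p(r)$. For $r\ge1$, the names are chosen so that $u_r$ is adjacent to a coordinate $c_r$ of the parent.

**Parameters.** Put $R=32/\varepsilon$. We choose positive parameters in the order
$$\alpha_{L-1},\kappa_{L-1},q_{L-1},\ \dots,\ \alpha_1,\kappa_1,q_1,\ \alpha_0,\kappa_0,\ N.$$
Each $\alpha_r\le\varepsilon/(20K)$ and each $\kappa_r$ is sufficiently small, and $N$ is sufficiently large, in terms of everything to its left. Each $q_r$ is an odd integer with $q_r\ge128R^2/\kappa_r$.

Set $q_0=\omega_0=1$ and $\omega_r=q_r\omega_p$. If $l<r$, every ancestor of $r$ numbered at most $l$ lies on the path from the root to $l$, because subtrees are intervals in preorder. Therefore
$$\omega_r/\omega_l\le\prod_{m>l}q_m,\tag{Frequency Bound}$$
and the right side is fixed before $\alpha_l$ is chosen.

We use three conventions for errors. All are uniform over the games, trajectories and times considered.

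- $C_r$ is a constant depending only on $R$ and $\alpha_r$. Thus $C_r\kappa_r$ is as small as we wish compared with $\alpha_r$.
- $o(1)$ tends to zero as $N\to\infty$ with the other parameters fixed.
- $o_r(1)$ is bounded by $o(1)$ plus finitely many terms $C\alpha_l$ or $C\kappa_l$ with $l<r$, where each $C$ is fixed before the factor it multiplies. Thus $o_r(1)$ is as small as we wish once $\alpha_r,\kappa_r,q_r$ are fixed.

**The model.** Define a profile $x^0$ by
$$x^0_{u_r}=\alpha_r,\qquad x^0_{v_0}=\alpha_0,\qquad x^0_{v_r}=\alpha_r\Big(1-\frac{\kappa_rx^0_{c_r}}{q_r\alpha_p}\Big)\quad(r\ge1),$$
with $x^0_a=1/(2K)$ for the other coordinates. All entries lie in $(0,1/(2K)]$, so $x^0$ is fully mixed.

For $a$ in pair $r$, write $X_a=\omega_r(x_a-x_a^0)/\alpha_r$. Let $B^0$ be the matrix for which $\dot z=B^0(x-x^0)$ reads
$$\dot z_{u_r}=X_{v_r}+\kappa_rX_{c_r},\qquad\dot z_{v_r}=-X_{u_r},\qquad\dot z_o=\begin{cases}X_d&\text{if }d=u_s,\\-X_d&\text{if }d=v_s.\end{cases}\tag{Model}$$
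The term $\kappa_rX_{c_r}$ is absent for $r=0$, and idle rows are zero.

**The open set.** Let $M$ be diagonal, with $M_a=N^{L+1-r}$ for $a$ in pair $r$ and $M_a=N$ otherwise. Define
$$\mathcal U=\big\{(A,x^*):\ \|M^{-1}A-B^0\|<N^{-1/2},\ \ |x^*-x^0|<N^{-1/2}\big\}.$$

To find a game in $\mathcal U$, put $A_{ac}=-A_{ca}=M_aB^0_{ac}$ for $(a,c)=(u_r,v_r)$, $(u_r,c_r)$ and $(o,d)$. Let all other entries vanish. On the last two kinds of edge, $M_a/M_c\le1/N$. Hence $M^{-1}A=B^0+O(1/N)$ and $(A,x^0)\in\mathcal U$. This $A$ is skew-symmetric and supported on $2L+1$ coordinates, so its rank is at most $2L$. This proves part 1 of Theorem 1.

From now on, fix any game in $\mathcal U$ of rank at most $2L$. We use the scaled scores $z=M^{-1}y$ and write $w_r=(z_{u_r},z_{v_r})$. Let $V_r,E_r,\theta_r$ be the field, energy and phase of $w_r$, with parameters $\alpha_r,\omega_r$. By the choice of $x^0$,
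$$\dot w_r=\omega_r\Big(\frac{x_{v_r}}{\alpha_r}-1,\ 1-\frac{x_{u_r}}{\alpha_r}\Big)+(f_r,0)+o(1),\tag{Pair Dynamics}$$
where $f_0=0$ and $f_r=\kappa_r\omega_px_{c_r}/\alpha_p\ge0$ for $r\ge1$.

We call a trajectory *regular on $[0,T]$* if both of the following hold.

- At time 0, every pair has $E_r=1$ and $|\theta_r-\frac12|\le\alpha_r$, every idle coordinate has $z_a=-1$, and $z_o=-z_{\bar d}-3$.
- Every pair has $1/2\le E_r\le2R$ throughout $[0,T]$.

In particular, $|z_a|\le2R$ for active $a$.

**Lemma 4.** *If a trajectory is regular on $[0,T]$, the following hold there.*

*(a) $|z_o+z_{\bar d}+3|\le1$, and $z_a=-1+o(1)$ for idle $a$.*

*(b) $E_0=1+o(1)$.*

*(c) If $z_a\le-N^{-1/2}$, then $x_a=o(1)$. If $a$ is in pair $r$, $z_a\ge N^{-1/2}$, and all scores of pairs $l<r$ are negative, then $x_a=1-o(1)$.*

*Proof.* (a) The active equations of the Model can be solved recursively as
$$X_{u_r}=-\dot z_{v_r},\qquad X_{v_r}=\dot z_{u_r}-\kappa_rX_{c_r}.$$
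So the active block of $B^0$ is invertible. The same recursion shows that the sum of rows $o$ and $\bar d$ of $B^0$ is a combination of active rows with coefficients of size at most $\kappa_s$.

The matrix $B=M^{-1}A$ also has an invertible active block, and its rank is at most $2L$. Thus every row of $B$ is a combination of its active rows, with coefficients within $o(1)$ of those for $B^0$. Since $\dot z=B(x-x^*)$, the same exact relations hold among the entries of $z(t)-z(0)$. Hence $z_o+z_{\bar d}$ changes by at most $4RK\kappa_s+o(1)\le1$, and idle scores change by $o(1)$.

(b) The function $h_i^*$ differs from the highest score of agent $i$ by a bounded amount. The coordinates $u_0,v_0$ have different owners, and $z$ is bounded by (a). Therefore
$$H/N^{L+1}=\alpha_0(1-\alpha_0)^2E_0+o(1),$$
and Lemma 1 applies.

(c) In the first case, $a$ trails the reference action by at least $N^{1/2}$. In the second, it leads every other action of its owner by at least $M_a(N^{-1/2}-O(1/N))$, which tends to infinity. Apply Lemma 2. ∎

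### 3.3 Every Pair Is a Clock

For $j\ge1$, *burst $j$* of pair $r$ runs from the first time that $\theta_r=j-3\alpha_r$ to the first time that $\theta_r=j+\alpha_r$. *Lull $j$* runs from then until the next burst, and lull 0 precedes burst 1. The last of these intervals may be cut off at $T$.

Coordinates of different pairs may share an owner, so a positive score in one pair may suppress an action in a later pair. The next lemma shows that this lasts too briefly to matter.

**Lemma 5.** *If a trajectory is regular on $[0,T]$, every pair $r$ satisfies the following there.*

*(a) $\dot w_r=V_r(w_r)+(f_r,0)+\zeta_r$, where $\int_W|\zeta_r|=o_r(1)$ on every interval $W$ of length at most $8Rq_r/\omega_r$.*

*(b) If $0\le t'-t\le8R/\omega_r$, then*
$$|E_r(t')-E_r(t)|+\Big|\theta_r(t')-\theta_r(t)-\frac{\omega_r(t'-t)}{E_r(t)}\Big|\le C_r\kappa_r.$$

*(c) Burst $j$ lasts at most $10R\alpha_r/\omega_r$, and during it $|\theta_r-j|\le4\alpha_r$. Lull $j$ lasts at most $3R/\omega_r$, and during it $j<\theta_r<j+1$ and both entries of $w_r$ are at most $-\alpha_r/4$. A lull between two bursts lasts at least $1/(4\omega_r)$.*

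*(d) Over a completed burst, $\int x_a\ge\alpha_r/(3\omega_r)$ for both coordinates $a$ of the pair.*

*Proof.* We use induction on $r$.

(a) Let $l<r$. By (c) for pair $l$, at most $2+4\omega_l|W|$ of its bursts meet $W$. Their total length, multiplied by $\omega_r$, is at most
$$10R\alpha_l\,(2\omega_r/\omega_l+32Rq_r).$$
This is $o_r(1)$ by the Frequency Bound.

Remove the bursts of all pairs $l<r$ from $W$. The number of remaining intervals is bounded independently of $N$. On them, Lemma 4(c) gives $f_r=o(1)$. It also gives $x_a=\mathbf 1[z_a>0]+o(1)$ for $a$ in pair $r$, unless $|z_a|<N^{-1/2}$.

When $w_r$ is in one of these two strips, its other entry is bounded away from zero, because $E_r\ge1/2$. By the Pair Dynamics, the strip is therefore crossed monotonically at speed at least $\omega_r/2$. Between successive crossings, $w_r$ traverses a quadrant at bounded speed. So the number of crossings is bounded independently of $N$, and they take total time $o(1)$. Consequently,
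$$\omega_r\int_W\big|x_a-\mathbf 1[z_a>0]\big|=o_r(1).\tag{Switching Error}$$
Substituting into the Pair Dynamics proves (a).

(b) Suppose $r\ge1$. Since $q_r>32R$, the interval $[t,t']$ meets at most one burst of the parent. The integral of $f_r$ is at most $10R\kappa_r$ over that burst and $o(1)$ over the rest. For $r=0$ there is no forcing. In both cases, (a) and Lemma 3 give first the bound on $E_r$ and then the bound on $\theta_r$.

(c) The durations follow from (b), since $1/2\le E_r\le2R$ and $C_r\kappa_r$ is small compared with $\alpha_r$. Also by (b), the phase never falls more than $\alpha_r/2$ below an earlier value. This gives the claim for bursts. In lull $j$ it gives $\theta_r\in[j+\alpha_r/2,\ j+1-3\alpha_r]$, and the First Side formula bounds the scores.

(d) By (b), $z_a$ is positive for a time of at least $(\alpha_r-C_r\kappa_r)/(2\omega_r)$ during the burst. Now apply the Switching Error. ∎

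### 3.4 Following a Schedule

A *schedule* prescribes how many cycles each pair completes during each cycle of its parent. For $r\notin\{0,s\}$, we take $m^r_j=q_r$ for all $j\ge0$. For pair $s$, we allow any integers with
$$m^s_0=q_s,\qquad q_s/R\le m^s_j\le q_s,\qquad|m^s_{j+1}-m^s_j|\le1.$$

Let $\Lambda_r$ be the continuous function with $\Lambda_r(\frac12)=\frac12$, slope $m_0^r$ on $(-\infty,1]$, and slope $m^r_j$ on $[j,j+1]$. Since $q_r$ is odd, $\Lambda_r$ maps integers to integers. The *lead* of pair $r\ge1$ is
$$\xi_r=\theta_r-\Lambda_r(\theta_{p}).$$
Put $\eta_r=\alpha_r/4$.

**Lemma 6.** *Suppose a trajectory is regular on $[0,T]$ and $|\xi_r|\le2\eta_r$ there for all $r\ge1$. Then the following hold on $[0,T]$.*

*(a) All energies lie in $[0.9,\,1.1R]$. During burst $j$ and lull $j$ of the parent of $s$, the energy $E_s$ is within ten percent of $q_s/m_j^s$.*

*(b) No $\xi_r$ takes both a value above $\eta_r$ and a value below $-\eta_r$.*

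*Proof.* Fix $r\ge1$ and write $\xi,\eta,m_j$ for $\xi_r,\eta_r,m^r_j$. In this proof, bursts and lulls are those of the parent $p$. Let $t_j$ be the start of lull $j$, and put
$$\sigma_j=q_r\frac{E_p(t_j)}{E_r(t_j)}-m_j.$$
Note that $\sigma_0=0$.

**Lulls.** Over a lull, $\int f_r=o(1)$. By Lemmas 3 and 5(a), $E_r$ is constant and $\theta_r$ advances at rate $\omega_r/E_r(t_j)$, each up to a total error of $o_r(1)$. Lemma 5(b) gives the corresponding statements for the parent. Hence, during lull $j$,
$$\xi(t)=\xi(t_j)+\sigma_j\frac{\omega_p(t-t_j)}{E_p(t_j)}+o_r(1).\tag{Drift}$$
If $j\ge1$ and the lull is followed by a burst, the factor multiplying $\sigma_j$ reaches $1+o_r(1)$. Since $|\xi|\le2\eta$, we conclude that
$$|\sigma_j|\le1\quad\text{whenever lull }j\text{ is followed by a burst.}\tag{Locking}$$

**Bursts.** A burst lasts $o_r(1)/\omega_r$. Up to $o_r(1)$, the point $w_r$ therefore only moves to the right, by $\int f_r\le10R\kappa_r$. If the burst is completed, this integral is at least $\kappa_r/3$ by Lemma 5(d).

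Throughout the burst, $\Lambda_r(\theta_p)$ is within $4q_r\alpha_p=o_r(1)$ of a fixed integer. In particular, $E_r$ and $\xi$ each vary by at most $C_r\kappa_r\le\eta/4$.

**Proof of (a).** Consider a time in burst $j$ or lull $j$, with $j\ge1$. Locking applies to lull $j-1$. Since $t_{j-1}$, the energy $E_r$ has changed by at most $C_r\kappa_r$, and $E_p$ by $o_r(1)$. Therefore
$$\Big|\frac{E_p}{E_r}-\frac{m_j}{q_r}\Big|\le C_r\kappa_r+\frac2{q_r}.$$
The same bound holds in lull 0. Its right side is as small as we wish compared with $1/R$. Now $E_0=1+o(1)$, and $m_j/q_r=1$ unless $r=s$. Multiplying the energy ratios along paths from the root proves (a).

**Proof of (b).** Suppose burst $j$ begins with $\xi\ge\eta/2$. At that moment $\theta_r\in[\eta/3,3\eta]$ modulo 1, so $z_{u_r}\le-\eta/6$. Thus $z_{u_r}$ stays negative during the burst. If the burst is completed, the kick lowers $E_r$ by at least $\kappa_r/4$, and
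$$\sigma_j\ \ge\ \sigma_{j-1}-1+\frac{q_r\kappa_r}{32R^2}-o_r(1)\ \ge\ 2-o_r(1)\ >\ 1.$$
By Locking, there is no later burst in $[0,T]$. By Drift, $\xi$ stays positive until $T$.

If instead burst $j$ begins with $\xi\le-\eta/2$, then $\theta_r\in[-3\eta,-\eta/3]$ modulo 1 and $z_{u_r}>0$. A completed kick now raises $E_r$ by at least $\kappa_r/4$, giving $\sigma_j<-1$. Again there is no later burst, and $\xi$ stays negative until $T$.

So every burst except possibly the last begins with $|\xi|<\eta/2$. Recall that, up to $o_r(1)$, the lead is constant in lull 0 and affine in every lull. If there is no burst, (b) is immediate. Otherwise there are three cases.

- If the last burst begins with $\xi\ge\eta/2$, then $\xi\ge-\eta$ on all of $[0,T]$.
- If it begins with $\xi\le-\eta/2$, then $\xi\le\eta$ on all of $[0,T]$.
- If it begins with $|\xi|<\eta/2$, then $|\xi|\le\eta$ until it ends, and $|\xi|\le3\eta/4$ at its end. In the remaining lull, $\xi$ can leave $[-\eta,\eta]$ on at most one side. ∎

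To finish, we use the following classical result.

**Lemma 7 (Poincaré–Miranda, see [7]).** *Let $g_1,\dots,g_m$ be continuous functions on a compact box in $\mathbb R^m$. Suppose each $g_r$ is nonpositive on the lower $r$th face and nonnegative on the upper $r$th face. Then the $g_r$ have a common zero.*

*Proof of Theorem 1.* Part 2 remains. We first show that every schedule is followed by some trajectory.

For $\lambda$ in the box $Q=\prod_{r\ge1}[-\frac32\eta_r,\frac32\eta_r]$, start with all $E_r=1$, with $\theta_0=\frac12$, and with $\xi_r=\lambda_r$. Then $\theta_r-\frac12=q_r(\theta_p-\frac12)+\lambda_r$, so $|\theta_r-\frac12|\le\alpha_r$ by induction. Start the remaining coordinates as regularity requires. This initial condition is continuous in $\lambda$.

Call a time $t$ *safe* if all the strict inequalities $1/2<E_r<2R$ and $|\xi_r|<2\eta_r$ hold on $[0,t]$. Time 0 is safe. Let
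$$U_r^\pm=\{\lambda\in Q:\ \pm\xi_r(t)>\eta_r\text{ at some safe time }t\}.$$
These sets are open in $Q$ by continuous dependence on initial conditions. The sets $U_r^+$ and $U_r^-$ contain the upper and lower $r$th faces, respectively, and they are disjoint by Lemma 6(b). Apply Lemma 7 to
$$g_r(\lambda)=\operatorname{dist}(\lambda,Q\setminus U_r^+)-\operatorname{dist}(\lambda,Q\setminus U_r^-).$$
A common zero $\lambda$ lies in none of the sets $U_r^\pm$.

For this $\lambda$, every time is safe. Otherwise there is a first unsafe time $T$. By Lemma 6(a), no energy inequality fails at $T$, so some $|\xi_r(T)|=2\eta_r$. But then $|\xi_r|>\eta_r$ at a slightly earlier safe time, a contradiction. Thus Lemmas 4–6 apply for all time.

We now choose the schedule. Let $m_j^s$ move back and forth in unit steps between $q_s$ and $\lceil q_s/R\rceil$. On its $k$th arrival at one of these values, let it rest there for $k!$ cycles of the parent of $s$. Cycle lengths are bounded above and below. Hence, at the end of the $k$th rest, that rest accounts for a share of all elapsed time that tends to 1.

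During a rest at $q_s$, we have $E_s\le1.1$ and so $z_{\bar d}\ge-1.1$. Lemma 4 gives $z_o\le-0.9$ and $x_o=o(1)$. Therefore $\liminf\bar x_o<\varepsilon$.

During a rest at $\lceil q_s/R\rceil$, we have $E_s\ge0.8R$. By the First Side formula, $z_{\bar d}\le-5$ throughout the lulls of pair $s$, except on an arc of phases of length $7/R$. By Lemma 5(b), this arc takes a share of at most $8/R$ of each cycle of pair $s$. Likewise, the bursts of any pair $r$ take a share of at most $5\alpha_r$ of its cycles. Over long rests, these exceptional times have asymptotic share at most
$$\frac8R+5\sum_r\alpha_r\le\frac\varepsilon4+\frac\varepsilon8.$$
At all other times in the rest, $z_o\ge1$ and every other coordinate has a negative score. Then $x_o=1-o(1)$ by Lemma 2. Therefore $\limsup\bar x_o>1-\varepsilon$. ∎

## 4 Polymatrix Games

We first give conditions under which time averages must converge. We then use Theorem 1 to show that they account for every format in which convergence is guaranteed.

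### 4.1 Conditions for Convergence

**Proposition 1.** *If $A$ is invertible or has rank at most two, then $\bar x(t)$ converges for every initial condition.*

*Proof.* If $A$ is invertible, then $\bar x(t)\to x^*$ by Lemma 1. If $A=0$, nothing moves.

Otherwise $A=ef^\intercal-fe^\intercal$ for independent vectors $e,f$, and $y=y(0)+\beta e+\gamma f$. The restriction $G(\beta,\gamma)$ of $H$ to this plane is convex, coercive and continuously differentiable, and
$$\dot\beta=\partial_\gamma G,\qquad\dot\gamma=-\partial_\beta G.$$
Minimizers of $G$ are stationary. Every other level set is a closed curve on which the field does not vanish. So $x(t)$ is constant or periodic, and its average converges. ∎

The next statement follows from volume preservation, which was observed in [8].

**Proposition 2.** *In every game, $\bar x(t)$ converges for almost every $y(0)$.*

*Proof.* The vector field of FTRL is Lipschitz, and $\dot y_i$ does not depend on $y_i$. Its flow therefore preserves Lebesgue measure. Apply Birkhoff's ergodic theorem on the sublevel sets of $H$, which are compact and invariant. ∎

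### 4.2 Arbitrary Networks

**Theorem 2.** *Fix a connected network, the numbers of actions and the regularizers. Let $0<\varepsilon<1/2$.*

1. *If $\nu=1$ or $K\le4$, every trajectory of every game has a convergent time average.*
2. *If $2\nu=K\ge6$, the same holds for all games outside a closed set of measure zero, but some game has an $\varepsilon$-wandering trajectory.*
3. *If $4\le2\nu<K$, every game in some nonempty open set has an $\varepsilon$-wandering trajectory.*

The proof uses two known facts about matchings, due to Tutte [13] and to Goddard, Hedetniemi, Hedetniemi and Laskar [5]. We include their short proofs.

**Lemma 8.** *(a) Every game has $\operatorname{rank}A\le2\nu$. (b) The endpoints of some maximum matching induce a connected subgraph of $\hat\Gamma$.*

*Proof.* (a) A skew-symmetric matrix of rank $2m$ has a nonsingular principal submatrix of order $2m$. A nonzero term of its Pfaffian gives a matching with $m$ edges.

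(b) Choose a maximum matching and a component $S$ of the subgraph induced by its endpoints, with $|S|$ as large as possible. Suppose some matched vertex lies outside $S$. No two unmatched vertices are adjacent, so a shortest path from $S$ to the matched vertices outside $S$ has the form $a,c,e$ with $c$ unmatched. Replacing the matching edge at $e$ by $ce$ enlarges $S$, a contradiction. ∎

*Proof of Theorem 2.* In case 1, the rank of $A$ is even and at most $\min(2\nu,K)$. So $A$ is invertible or has rank at most two, and Proposition 1 applies.

In case 2, placing entries $\pm1$ on a perfect matching gives an invertible $A$. As in [3], $\det A$ is then a nonzero polynomial, and its zero set is closed and has measure zero. Proposition 1 applies off this set. Since $\hat\Gamma$ is connected, two edges of the perfect matching are joined by an edge. Since $K\ge6$, a further coordinate is adjacent to one of their endpoints. This is a frame with $L=2$, and Theorem 1 supplies the required game.

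In case 3, take the matching from Lemma 8(b). Some coordinate is unmatched, and all its neighbors are matched. This gives a frame with $L=\nu$. By Lemma 8(a), *every* game in the set $\mathcal U$ of Theorem 1 satisfies the rank condition. ∎

We remark that case 3 also affects initial conditions of positive measure. For any $m$, continuous dependence gives an open set of games and initial conditions on which $\bar x_o$ passes from below $\varepsilon$ to above $1-\varepsilon$ at least $m$ times. These passages can be required to occur after any given time. So the convergence in Proposition 2 has no rate that holds for almost every initial condition in each bounded set.

### 4.3 Complete Networks and Two-Action Agents

On the complete network, Bailey [3, Theorem 4] shows that $A$ is generically invertible exactly when $K$ is even and $\max_ik_i\le K/2$. Theorem 2 takes the following form in that setting.

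**Corollary 1.** *On the complete network, the games with a divergent time average contain a nonempty open set if and only if*

- *$K$ is odd or $\max_ik_i>K/2$, and*
- *$K\ge5$ and $K-\max_ik_i\ge2$.*

*Proof.* It suffices to show that $\nu=\min(\lfloor K/2\rfloor,\ K-\max_ik_i)$. Every edge has an endpoint not owned by a fixed largest agent, which gives the upper bound.

If $\max_ik_i>K/2$, match every other coordinate to one owned by that agent. Otherwise, list the coordinates agent by agent and match $a$ with $a+\lceil K/2\rceil$ for $a\le\lfloor K/2\rfloor$, as in [3]. ∎

For two agents, the condition says that both have at least three actions and that their numbers of actions differ.

For two-action agents on an arbitrary connected network, we have $\hat\Gamma=\Gamma$. Wandering then occurs on an open set exactly when $\Gamma$ has no perfect matching and is neither a star nor a triangle. A path on five agents is an example.

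## 5 Conclusions

We have classified the formats in which regularized learning selects a single equilibrium of a zero-sum polymatrix game with a fully mixed equilibrium. With mixed strategies, no regularizer guarantees a selection from every initial condition once $\nu\ge2$ and $K\ge5$. When the coordinate graph also lacks a perfect matching, the rank bound that forces multiple equilibria keeps the wandering trajectories intact under perturbation. Our construction uses widely separated payoff scales and fully mixed equilibria near the boundary. We do not know whether wandering occurs in almost every game of these formats.
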